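\documentclass[final,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\mesh}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Sm}{\mathcal S}
\newcommand{\R}{\boldsymbol R}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\dif}{\boldsymbol\eta}
\newcommand{\av}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Robust V-cycles for reaction-diffusion systems]{Robust V-cycles with cell-wise Schwarz smoothers for a class of singularly perturbed reaction-diffusion systems}
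\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We analyze the multigrid V-cycle with cell-wise Schwarz smoothers and rediscretized coarse operators for an interior penalty discretization of symmetric reaction-diffusion systems with a singular reaction matrix. On uniformly refined conforming meshes of a Lipschitz polyhedron, a sufficiently large fixed number of smoothing steps gives convergence uniformly in the mesh size and in the size of every reaction rate. Here the number of groups is fixed, and the rates satisfy a reverse H\"older condition that allows jumps and zeros. On square meshes of a rectangle, with constant coefficients and a sufficiently large penalty, one red-black pre- and post-smoothing sweep suffices for every polynomial degree, uniformly in the reaction matrix and the number of groups. On cubic meshes of a box, the same assumptions give a uniform preconditioner with one sweep and a uniform contraction with two. An example shows that no fixed number of steps works for all systems with space dependent rates.

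\smallskip\noindent
65N55, 65N30, 65F08
\end{abstract}
\maketitle

\section{Introduction}

In this paper, we prove convergence estimates for the multilevel Schwarz method of Lucero Lorca and Kanschat \cite{LK}, taken in its symmetric form. The method is a V-cycle for an interior penalty discontinuous Galerkin (IP-DG) discretization of a reaction-diffusion system, and its smoother solves the coupled system on each cell. We study for which reaction matrices it is robust, and how many smoothing steps it needs.

The systems describe $G$ diffusing groups that exchange mass, as in multigroup radiation transport. Conservation makes the reaction matrix singular. When the reaction is scaled by a large factor $1/\varepsilon$, components in its kernel, the inertial subspace, still diffuse over long distances. If some exchange rates vanish in part of the domain, this subspace changes from place to place, and in general no constant change of basis decouples the equations.

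The V-cycle estimate of \cite[Theorem 3.4]{LK} is based on the framework of \cite{Duan}. It is stated for convex domains and requires $m>2C_1C_R$ smoothing steps, where $C_1$ and $C_R$ are approximation and smoothing constants. The experiments in \cite{LK} show iteration counts independent of $\varepsilon$ already for $m=1$. The theorem does not cover $m=1$, and its threshold grows as $\varepsilon\to0$, as we explain in section \ref{sec:schwarz}.

For scalar diffusion problems, Gopalakrishnan and Kanschat \cite{GK} proved that the variable V-cycle is a uniform preconditioner for IP-DG. Uniform convergence of the standard V-cycle was obtained by Brenner and Zhao \cite{BZ} without convexity, and by Antonietti and Pennesi \cite{AP} on polytopic meshes. Both results need sufficiently many smoothing steps. The obstacle is that the penalty energy of a coarse function doubles at each prolongation, so that the V-cycle theory of \cite{BPX} for arbitrary $m$ does not apply. Wong \cite{Wong} recently showed that the analogous doubling can make the V-cycle diverge for cell-centred schemes.

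Robustness with respect to a reaction term is known for conforming discretizations of scalar equations with a positive coefficient \cite{OR} or a piecewise constant one \cite{KXZ}. Systems with constant coefficients can be decoupled by a congruence \cite{PRM}. For semidefinite couplings, uniform estimates for a two-level algebraic method are given in \cite{BHKMZ}.

We obtain two main results.
\begin{itemize}
\item Theorem \ref{thm:general} treats general conforming quadrilateral and hexahedral meshes, without convexity or elliptic regularity. Under assumption \ref{ass:reaction}, it bounds the spectrum of the preconditioned operator from below for every $m\ge1$, and gives a uniform contraction once $m$ exceeds a threshold independent of $\varepsilon$. For fixed $G$, the assumption admits all conservative systems with piecewise polynomial rates resolved by a fixed mesh, each rate being scaled independently.
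\item Theorem \ref{thm:one} removes the threshold on square meshes of a rectangle. For constant diffusion coefficients, a constant or slowly varying reaction matrix satisfying the same assumption, and a sufficiently large penalty, the V-cycle with one red-black sweep is a uniform contraction for every degree $p\ge1$. On cubic meshes of a box, one sweep gives a uniform preconditioner, and the cycle is a uniform contraction if $p\ge5$ or $m\ge2$. We know of no earlier proof of such a statement for rediscretized IP-DG with cell-wise smoothing, even for Poisson's equation.
\end{itemize}
Proposition \ref{prop:counter} shows that the threshold cannot be removed in the generality of the first theorem.

Section \ref{sec:model} describes the problem and its discretization. Section \ref{sec:prec} defines the preconditioner and proves the two theorems. In section \ref{sec:examples} we check the assumption for the test problems of \cite{LK} and give the counterexample.

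\section{Model problem}\label{sec:model}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. We seek $u=(u_1,\dots,u_G)^\intercal$ with
\[
-\nabla\cdot(\dif\nabla u)+\R u=S\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Here $\dif=\operatorname{diag}(\eta_1,\dots,\eta_G)$, and the matrix $\R(x)$ is bounded, measurable, symmetric and positive semidefinite. The perturbation parameter is included in $\R$. The \emph{conservative} systems of \cite{LK} have
\begin{equation}\label{eq:conservative}
\R(x)=\frac1\varepsilon\sum_{g<g'}\sigma_{gg'}(x)\,b_{gg'}b_{gg'}^\intercal,\qquad\sigma_{gg'}\ge0,
\end{equation}
where $b_{gg'}$ is the difference of the unit vectors with indices $g$ and $g'$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $|\cdot|$ for the Euclidean norm, and $\|v\|_R^2=(\R v,v)$.

\subsection{Discrete problem}

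Let $\mesh_0$ be a conforming mesh whose cells are images of $[0,1]^d$ under $d$-linear diffeomorphisms. Bisecting the reference cell $\ell$ times in every direction gives $\mesh_\ell$. Put $h_\ell=2^{-\ell}h_0$, where $h_0$ is the largest edge length in $\mesh_0$. We assume that the $\eta_g$ lie between two positive constants and are Lipschitz on each cell of $\mesh_0$, uniformly in $g$.

For $p\ge1$, let $V_\ell$ be the space of discontinuous, mapped $\mathbb Q_p^G$ elements on $\mesh_\ell$. The proofs also use its subspace $W_\ell$ of continuous, mapped $\mathbb Q_1^G$ elements vanishing on $\partial\Omega$. We set $W_{-1}=\{0\}$.

Let $\mathbb F_\ell$ and $\mathbb F_\ell^I$ be the sets of all faces and of interior faces. Each face has a fixed normal $n$, and $[v]$ and $\av v$ denote the jump and the arithmetic mean. On $\partial\Omega$ the normal points outward and both symbols denote the trace. The IP-DG form \cite{Arnold} is $\A_\ell(u,v)=a_\ell(u,v)+(\R u,v)$, where
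\begin{align*}
a_\ell(u,v)&=\int_{\mesh_\ell}\dif\nabla u:\nabla v-\int_{\mathbb F_\ell}\bigl(\av{\dif\partial_nu}\cdot[v]+[u]\cdot\av{\dif\partial_nv}\bigr)+\frac{\delta}{h_\ell}\,j(u,v),\\
j(u,v)&=\int_{\mathbb F_\ell^I}\av\dif[u]\cdot[v]+2\int_{\partial\Omega}\dif u\cdot v .
\end{align*}
The value of $j$ does not depend on the level. We assume $\delta\ge\delta_c$, where $\delta_c$ is a penalty for which $a_\ell(v,v)$ is equivalent to $\int_{\mesh_\ell}|\nabla v|^2+h_\ell^{-1}j(v,v)$ uniformly in $\ell$. We write $\|v\|_\ell^2=\A_\ell(v,v)$. On $W_k$, this norm is the same for all $\ell\ge k$.

For $u\in V_k$, $v\in V_\ell$ and $k\le\ell$, integration by parts gives
\begin{multline}\label{eq:parts}
a_\ell(u,v)=-\int_{\mesh_k}\bigl(\nabla\cdot(\dif\nabla u)\bigr)\cdot v+\int_{\mathbb F_k^I}[\dif\partial_nu]\cdot\av v\\
-\int_{\mathbb F_k}[u]\cdot\av{\dif\partial_nv}+\frac\delta{h_\ell}\,j(u,v).
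\end{multline}

\begin{assumption}[Reaction matrix]\label{ass:reaction}
The matrix $\R$ is a finite sum $\R(x)=\R_0(x)+\sum_i\sigma_i(x)\Sig_i$, with scalar functions $\sigma_i\ge0$ and constant symmetric positive semidefinite matrices $\Sig_i$. For some $\Lambda\ge1$,
\begin{enumerate}
\item[(i)] $0\le\R_0(x)\le\Lambda\bI$;
\item[(ii)] $\esssup_\kappa\sigma_i\le\Lambda|\kappa|^{-1}\int_\kappa\sigma_i<\infty$ for all $i$ and all cells $\kappa$ of all levels;
\item[(iii)] $\sum_it_i|\Sig_i\xi|\le\Lambda\bigl|\sum_it_i\Sig_i\xi\bigr|$ for all $t_i\ge0$ and $\xi\in\mathbb R^G$.
\end{enumerate}
\end{assumption}

Multiplying each $\sigma_i$ by its own nonnegative constant does not change $\Lambda$. Condition (iii) is trivial for a single term. By lemma \ref{lem:graph}, it holds for every conservative system with $\Lambda=G^{5/2}$.

Unless stated otherwise, $C$ denotes constants that depend only on $\mesh_0$, $p$, $\delta$, the coercivity constant, the bounds on the $\eta_g$, $\Lambda$, and the relaxation parameters introduced below. They depend on $\R$ and $G$ only through $\Lambda$.

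\section{Preconditioners}\label{sec:prec}

We first define the method and state the estimates. We then derive a stable decomposition, apply it to the V-cycle, and finally treat a single smoothing step.

\subsection{Schwarz preconditioners}\label{sec:schwarz}

Let $v_\kappa$ be the restriction of $v\in V_\ell$ to a cell $\kappa$, extended by zero. Put $\|v\|_{\D_\ell}^2=\sum_\kappa\|v_\kappa\|_\ell^2$, and let $\|\cdot\|_{\D_\ell'}$ be the dual norm. Coercivity, scaling and the fact that a cell has at most $2d$ neighbors give
\begin{equation}\label{eq:diag}
C^{-1}\|v\|_{\D_\ell}^2\le h_\ell^{-2}\|v\|^2+\|v\|_R^2\le C\|v\|_{\D_\ell}^2,\qquad\|v\|_\ell^2\le(2d+1)\|v\|_{\D_\ell}^2 .
\end{equation}
Let $\mathcal P_\kappa$ be the $\A_\ell$-orthogonal projection onto the functions supported in $\kappa$. The error operator $\K_\ell$ of one smoothing step is one of the following.
\begin{itemize}
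\item \emph{Additive:} $\K_\ell=\I-\omega\sum_\kappa\mathcal P_\kappa$, where $\omega>0$ and $\omega\|v\|_\ell^2\le\bar\omega\|v\|_{\D_\ell}^2$ on all levels, with a fixed $\bar\omega<2$.
\item \emph{Multiplicative:} $\K_\ell=\prod_\kappa(\I-\mathcal P_\kappa)$, in any order. On a Cartesian mesh colored as a checkerboard, the \emph{red-black} order treats one color and then the other.
\end{itemize}
A star denotes the $\A_\ell$-adjoint. As in \cite{BPX}, successive steps alternate between $\K_\ell$ and $\K_\ell^*$, so that pre-smoothing has the error operator $\Sm_\ell=\cdots\K_\ell\K_\ell^*\K_\ell$ with $m$ factors.

Define $\mathcal P_{\ell-1}:V_\ell\to V_{\ell-1}$ by $\A_{\ell-1}(\mathcal P_{\ell-1}v,w)=\A_\ell(v,w)$ for $w\in V_{\ell-1}$, and identify each form with its operator. The V-cycle with an exact solve on an arbitrary level $\ell_0\ge0$ is given by $\M_{\ell_0}=\A_{\ell_0}^{-1}$ and
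\begin{equation}\label{eq:cycle}
\I-\M_\ell\A_\ell=\Sm_\ell^*\bigl(\I-\M_{\ell-1}\A_{\ell-1}\mathcal P_{\ell-1}\bigr)\Sm_\ell,\qquad\ell_0<\ell\le L .
\end{equation}
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\M_L\A_L$. We aim at the estimate
\begin{equation}\label{eq:goal}
\bigl|\A_L\bigl([\I-\M_L\A_L]v,v\bigr)\bigr|\le c_{\rm MG}\,\A_L(v,v)\qquad\forall v\in V_L .
\end{equation}

\begin{thm}\label{thm:general}
Let assumption \ref{ass:reaction} hold, and use either smoother. There are $\alpha>0$ and $C_*>0$, with the dependencies listed for $C$, such that for all $L>\ell_0\ge0$
\[
\lambda_{\min}\ge\frac{m^\alpha}{m^\alpha+C_*}\quad\text{for every }m\ge1,\qquad
\lambda_{\max}\le\frac{m^\alpha}{m^\alpha-C_*}\quad\text{if }m^\alpha>C_* .
\]
In particular, if $m^\alpha>2C_*$, then \eqref{eq:goal} holds with $c_{\rm MG}=C_*/(m^\alpha-C_*)<1$.
\end{thm}

\begin{thm}\label{thm:one}
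Let $\Omega$ be a rectangle or a box, let $\mesh_0$ consist of congruent squares or cubes, and use the red-black multiplicative smoother. Assume that the $\eta_g$ are constant and that, for some $\mu\ge0$,
\begin{equation}\label{eq:slow}
\R(x)\le e^{\mu|x-y|}\R(y)\qquad\forall x,y\in\Omega .
\end{equation}
Put $\theta=21/10$ if $d=2$ or $p\ge5$, and $\theta=21/20$ otherwise. There are $\delta_0,\mu_0>0$, depending only on $p$ and $d$, such that $\delta\ge\delta_0$ and $\mu h_{\ell_0}\le\mu_0$ imply
\begin{equation}\label{eq:upper}
\lambda_{\max}\le\Bigl(\frac{99}{100}-\frac1{\theta m}\Bigr)^{-1}\qquad\text{for all }m\ge1,\ L>\ell_0 .
\end{equation}
Suppose that assumption \ref{ass:reaction} holds as well. Then $\lambda_{\max}/\lambda_{\min}\le27(1+C_*)$ for every $m\ge1$. If $d=2$, or $p\ge5$, or $m\ge2$, then \eqref{eq:goal} holds with
\[
c_{\rm MG}=\max\Bigl\{0.95,\ \frac{C_*}{1+C_*}\Bigr\}<1 .
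\]
\end{thm}

A constant matrix $\R$ satisfies both reaction hypotheses with $\mu=0$ and $\Lambda=1$. In that case all bounds are independent of $\R$ and $G$, and one may take $\ell_0=0$.

For comparison, the constant $C_1$ in \cite{LK} is defined by
\[
\A_\ell\bigl([\I-\mathcal P_{\ell-1}]v,v\bigr)\le C_1\|\A_\ell v\|^2/\lambda_{\max}(\A_\ell).
\]
Take a conservative system with $\dif=\bI$ and $\R\ne0$, and a function $v\ne0$ with equal components and $\mathcal P_{\ell-1}v=0$. Only $\lambda_{\max}(\A_\ell)$ then depends on $\varepsilon$, so $C_1$ grows at least like $1/\varepsilon$ on a fixed mesh. Since $C_R\ge1$ for a self-adjoint smoother, so does the threshold $2C_1C_R$. The proofs below do not use this approximation property.

We need the following properties of the smoothers.

\begin{lem}[Smoothing property]\label{lem:smooth}
Let $e\in V_\ell$ and $\Delta=\|e\|_\ell^2-\|\Sm_\ell e\|_\ell^2$. The last of the $m$ steps lowers the squared energy norm by at most $\Delta/m$, and
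\[
\|\A_\ell(\Sm_\ell e,\cdot)\|_{\D_\ell'}^2\le C\Delta/m,\qquad\|e-\Sm_\ell e\|_\ell^2\le C\Delta .
\]
For the multiplicative smoother, $C$ depends only on $d$.
\end{lem}

\begin{proof}
Consider one step $v\mapsto v'=v-c$, with decrease $\Delta'=\|v\|_\ell^2-\|v'\|_\ell^2$. We claim that
\begin{equation}\label{eq:step}
\|c\|_\ell^2+\|\A_\ell(v',\cdot)\|_{\D_\ell'}^2\le C\Delta' .
\end{equation}
In the additive case, expand in eigenvectors of $\omega\sum\mathcal P_\kappa$, whose eigenvalues $t$ lie in $(0,\bar\omega]$. The claim becomes $t^2+\omega^{-1}t(1-t)^2\le Ct(2-t)$. In the multiplicative case $\Delta'=\|c\|_{\D_\ell}^2$. Moreover, $\A_\ell(v',w_\kappa)=-\sum_{\kappa'}\A_\ell(c_{\kappa'},w_\kappa)$, where $\kappa'$ runs over the neighbors treated after $\kappa$. This gives \eqref{eq:step}.

Let $\mathcal T=\K_\ell^*\K_\ell$, so that $0\le\mathcal T\le\I$. The decrease in step $n$ is $\A_\ell(\mathcal T^{n-1}(\I-\mathcal T)e,e)$, which is nonincreasing in $n$. With \eqref{eq:step}, this proves the first two assertions. For $m=2n$ we have $\Sm_\ell=\mathcal T^n$, and the third follows from $(1-t^n)^2\le1-t^{2n}$ on $[0,1]$. For odd $m$, apply \eqref{eq:step} to the remaining step.
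\end{proof}

\subsection{Application to the discrete problem}

Let $Q_k$ be the $L^2$ projection onto $W_k$. We use the standard multilevel estimate
\begin{equation}\label{eq:bpx}
\|v\|^2+\sum_{k=0}^\ell h_k^{-2}\|v-Q_kv\|^2\le C\,a_\ell(v,v)\qquad\forall v\in V_\ell .
\end{equation}
It follows from Poincar\'e's inequality and two known facts. First, nodal averaging gives $\tilde v\in H_0^1(\Omega)^G$ with $h_\ell^{-2}\|v-\tilde v\|^2+\|\nabla\tilde v\|^2\le Ca_\ell(v,v)$; see \cite{KP,BE}. Second, $\sum_{k\ge0}h_k^{-2}\|\tilde v-Q_k\tilde v\|^2\le C\|\nabla\tilde v\|^2$; see \cite{Oswald}. The second fact needs no convexity: it follows from $\|\varphi-Q_k\varphi\|\le Ch_k^2\|\varphi\|_{H^2}$ on $H_0^2$ and from the identity $H_0^1=(L^2,H_0^2)_{1/2,2}$ on Lipschitz domains \cite{McLean}.

On $W_k$ we introduce the norm
\[
\tn w_k^2=h_k^{-2}\|w\|^2+h_k^2\|\R w\|^2 ,
\]
and denote its dual norm by $|\cdot|_k$. Since $\|w\|_R^2\le\|\R w\|\|w\|\le\tn w_k^2$, \eqref{eq:diag} yields
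\begin{equation}\label{eq:compare}
\|w\|_\ell\le C\tn w_k,\qquad\|w\|_{\D_\ell}\le C2^{\ell-k}\tn w_k\qquad(w\in W_k,\ \ell\ge k).
\end{equation}
Using $h_k\|\R w\|$ in place of $\|w\|_R$ makes distant levels nearly orthogonal, however strong the reaction is.

\begin{lem}[Strengthened Cauchy-Schwarz inequality]\label{lem:cs}
For $k\le n\le\ell$, $w\in W_k$ and $v\in V_n$,
\[
|\A_\ell(w,v)|\le C2^{-(n-k)/2}\,\tn w_k\,h_n^{-1}\|v\| .
\]
\end{lem}

\begin{proof}
Since $[w]=0$, only the first two terms of \eqref{eq:parts} remain. Inverse and trace inequalities bound them by $C(h_k^{-2}+h_k^{-3/2}h_n^{-1/2})\|w\|\|v\|$. The reaction term is at most $\|\R w\|\|v\|\le2^{-(n-k)}\tn w_k\,h_n^{-1}\|v\|$.
\end{proof}

The decomposition must now be stable in this stronger norm. The next lemma is a multilevel, matrix-valued analogue of the Fefferman--Phong inequality for reverse H\"older potentials, cf.\ \cite{Shen}. Placing a dual basis function on the cell with the largest coefficient is a device also used in \cite{KXZ}.

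\begin{lem}[Stable decomposition]\label{lem:stable}
Under assumption \ref{ass:reaction}, every $v\in V_\ell$ can be written as $v=z+\sum_{k=0}^{\ell-1}w_k$, with $z\in V_\ell$, $w_k\in W_k$ and
\[
\|z\|_{\D_\ell}^2+\sum_{k<\ell}\tn{w_k}_k^2\le C\|v\|_\ell^2 .
\]
\end{lem}

\begin{proof}
For $\ell=0$, use \eqref{eq:diag} and \eqref{eq:bpx}. Otherwise let $0\le k<\ell$ and $v_k=Q_kv$. For an interior vertex $x$ of $\mesh_k$, let $\varphi_x$ be the scalar nodal function and $\Omega_x$ its support. Suppressing the index $k$ on vertex quantities, put
\[
t_{i,x}=\esssup_{\Omega_x}\sigma_i,\qquad\bT_x=\sum_it_{i,x}\Sig_i,\qquad u_k=\sum_x\varphi_x\,(\bI+h_k^2\bT_x)^{-1}v_k(x).
\]
Further, let
\[
r_x=v_k(x)-u_k(x)=h_k^2\bT_xu_k(x),\qquad\gamma_k=\sum_x|r_x|\,1_{\Omega_x},\qquad\Gamma^2=\sum_{k<\ell}\sum_xh_k^{d-2}|r_x|^2 .
\]
Finite overlap gives $\sum_kh_k^{-2}\|\gamma_k\|^2\le C\Gamma^2$. By the definitions and (iii), we have pointwise
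\begin{equation}\label{eq:pointwise}
|v_k-u_k|\le\gamma_k,\qquad|(\R-\R_0)u_k|\le\sum_x\varphi_x\sum_it_{i,x}|\Sig_iu_k(x)|\le\Lambda h_k^{-2}\gamma_k .
\end{equation}
The main task is to show that $\Gamma\le C\|v\|_\ell$.

\emph{Dual functions.} Condition (ii) implies
\[
\esssup_\kappa\sigma_i\int_\kappa q^2\le C\int_\kappa\sigma_iq^2\qquad\forall q\in\mathbb Q_1(\kappa).
\]
Indeed, after normalization and pull-back, $\sigma_i$ belongs to the weak-$*$ compact set of functions $0\le s\le1$ on $[0,1]^d$ with $\int s\ge1/(C\Lambda)$. On the product of this set with the unit sphere of $\mathbb Q_1$, the function $\int sq^2$ is continuous and positive.

Choose a cell $\kappa\subset\Omega_x$ on which the essential supremum of $\sigma_i$ equals $t_{i,x}$. By the last inequality there is $\psi_{i,x}\in\mathbb Q_1(\kappa)$, extended by zero, with
\[
\int_\kappa\sigma_i\psi_{i,x}\,q=h_k^d\,t_{i,x}\,q(x)\quad\forall q\in\mathbb Q_1(\kappa),\qquad|\psi_{i,x}|\le C .
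\]
If $t_{i,x}=0$, we take $\psi_{i,x}=0$.

\emph{Estimate of $\Gamma$.} Put $y_x=(\bI+h_k^2\bT_x)^{-1}r_x$ and $Y_{i,k}=\sum_x\psi_{i,x}y_x$. Both $|y_x|$ and $h_k^2|\bT_xy_x|$ are at most $|r_x|$. Hence, by (iii),
\begin{equation}\label{eq:Y}
|Y_{i,k}|\le C\gamma_k,\qquad\sum_i\sigma_i|\Sig_iY_{i,k}|\le Ch_k^{-2}\gamma_k .
\end{equation}
The symmetry of $\bT_x$ gives $|r_x|^2=h_k^2\bT_xy_x\cdot v_k(x)$. With $Y_i=\sum_kY_{i,k}$, we obtain
\[
\Gamma^2=\sum_{i,k}(\sigma_i\Sig_iY_{i,k},v_k)=\sum_{i,k}(\sigma_i\Sig_iY_{i,k},v_k-v)+\sum_i(\sigma_i\Sig_iY_i,v).
\]
The first sum on the right is at most $C\Gamma\|v\|_\ell$, by \eqref{eq:Y} and \eqref{eq:bpx}. The second is at most $\bigl(\sum_i(\sigma_i\Sig_iY_i,Y_i)\bigr)^{1/2}\|v\|_R$. We apply the second bound of \eqref{eq:Y} on the coarser level and the first on the finer level, and find
\begin{align*}
\sum_i(\sigma_i\Sig_iY_i,Y_i)&\le C\sum_{k\le n}h_k^{-2}\|\gamma_k\|\|\gamma_n\|\\
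&=C\sum_{k\le n}2^{-(n-k)}\,h_k^{-1}\|\gamma_k\|\,h_n^{-1}\|\gamma_n\|\le C\Gamma^2 .
\end{align*}
Thus $\Gamma\le C\|v\|_\ell$.

\emph{The decomposition.} From \eqref{eq:bpx} and \eqref{eq:pointwise} we get $\|u_k\|\le C\|v\|_\ell$. Using (i) as well,
\[
\sum_{k<\ell}\bigl(h_k^{-2}\|v-u_k\|^2+h_k^2\|\R u_k\|^2\bigr)\le C\|v\|_\ell^2 .
\]
Moreover, $\|u_k\|_R^2\le\|u_k\|_R\|v\|_R+\|\R u_k\|\|v-u_k\|$, whence $\|u_k\|_R\le C\|v\|_\ell$. The lemma follows with $w_0=u_0$, $w_k=u_k-u_{k-1}$ and $z=v-u_{\ell-1}$.
\end{proof}

The two lemmas yield a substitute for elliptic regularity. The proof is the classical argument for off-diagonal decay of inverses \cite{DMS,Jaffard}, applied to the level index. For a functional $f$, let $\|f\|_{V_k'}$ and $\|f\|_{W_k'}$ be its dual norms on $V_k$ and $W_k$ with respect to $\|\cdot\|_k$.

\begin{lem}[Approximation property]\label{lem:decay}
Under assumption \ref{ass:reaction}, there is $\beta\in(0,1)$, with the same dependencies as $C$, such that for all $\ell\ge0$ and all functionals $f$ on $V_\ell$
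\[
\bigl(\|f\|_{V_\ell'}^2-\|f\|_{W_{\ell-1}'}^2\bigr)^{1/2}\le C\Bigl(\|f\|_{\D_\ell'}+\sum_{k<\ell}2^{-\beta(\ell-k)}|f|_k\Bigr).
\]
\end{lem}

\begin{proof}
Form the Hilbert sum $\mathbf X=W_0\times\dots\times W_{\ell-1}\times V_\ell$, with the norms $\tn\cdot_k$ and $\|\cdot\|_{\D_\ell}$. Let $\mathbf S:\mathbf X\to(V_\ell,\A_\ell)$ add the components, and put $\mathbf A=\mathbf S^*\mathbf S$. By lemma \ref{lem:cs} and \eqref{eq:diag}, its blocks satisfy $\|\mathbf A_{ik}\|\le C2^{-|i-k|/2}$. With lemma \ref{lem:stable}, this places the nonzero spectrum of $\mathbf A$ in $[C^{-1},C]$. For a sufficiently small fixed $t>0$, the pseudoinverse is therefore
\[
\mathbf A^+=t^2\sum_{n\ge0}(n+1)\mathbf B_n,\qquad\mathbf B_n=\mathbf A(\mathbf I-t\mathbf A)^n,\qquad\|\mathbf B_n\|\le Cq^n,\quad q<1 .
\]
By the Schur test, $\mathbf A$ remains uniformly bounded after conjugation with $\operatorname{diag}(2^{\pm k/4})$. Hence $\|(\mathbf B_n)_{ik}\|\le C^{n+1}2^{-|i-k|/4}$. Take the geometric mean of the two bounds, giving the second a weight $s\in(0,1)$ so small that $q^{1-s}C^s<1$. Summing over $n$ gives $\|(\mathbf A^+)_{ik}\|\le C2^{-\beta|i-k|}$ with $\beta=s/4$.

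Let $u\in V_\ell$ solve $\A_\ell(u,\cdot)=f$, and put $\mathbf x=\mathbf A^+\mathbf S^*u$. Since $\mathbf S$ is onto, $\mathbf S\mathbf x=u$. The components of $\mathbf S^*u$ have the norms $|f|_k$ and $\|f\|_{\D_\ell'}$, so $\|\mathbf x_\ell\|_{\D_\ell}$ obeys the asserted bound. By Galerkin orthogonality, the left side of the assertion equals $\min_{w\in W_{\ell-1}}\|u-w\|_\ell$. This is at most $\|\mathbf x_\ell\|_\ell\le C\|\mathbf x_\ell\|_{\D_\ell}$.
\end{proof}

\subsection{Multigrid V-cycle preconditioner}

We follow an error $e_L\in V_L$ down the cycle. For $\ell>\ell_0$, put $\hat e_\ell=\Sm_\ell e_\ell$ and $e_{\ell-1}=\mathcal P_{\ell-1}\hat e_\ell$. Set $\hat e_{\ell_0}=0$, and $e_\ell=\hat e_\ell=0$ for $\ell<\ell_0$. Define
\[
\Delta_\ell=\|e_\ell\|_\ell^2-\|\hat e_\ell\|_\ell^2\quad(\ell\ge0),\qquad\tau_\ell=\|e_{\ell-1}\|_{\ell-1}^2-\|\hat e_\ell\|_\ell^2\quad(\ell>\ell_0).
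\]
Thus $\Delta_\ell\ge0$ is the energy removed on level $\ell$, and $\tau_\ell$ is the change of energy caused by the transfer. The two inequalities of lemma \ref{lem:smooth}, with $\hat e_\ell$ in place of $\Sm_\ell e$, hold trivially for $\ell\le\ell_0$. Induction in \eqref{eq:cycle} and telescoping give
\begin{equation}\label{eq:identity}
\Delta:=\sum_\ell\Delta_\ell=\A_L(\M_L\A_Le_L,e_L)=\|e_L\|_L^2+\sum_{\ell>\ell_0}\tau_\ell .
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:general}]
Let $f_\ell=\A_\ell(\hat e_\ell,\cdot)$. Then $\tau_\ell=\|f_\ell\|_{V_{\ell-1}'}^2-\|f_\ell\|_{V_\ell'}^2$, and both norms are at least $\|f_\ell\|_{W_{\ell-1}'}\ge\|f_\ell\|_{W_{\ell-2}'}$. Also $\|f_\ell\|_{\D_{\ell-1}'}\le C\|f_\ell\|_{\D_\ell'}$ by \eqref{eq:diag}. Lemma \ref{lem:decay} on the levels $\ell$ and $\ell-1$, together with lemma \ref{lem:smooth}, gives
\begin{equation}\label{eq:tau}
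|\tau_\ell|^{1/2}\le C\Bigl((\Delta_\ell/m)^{1/2}+\sum_{k<\ell}2^{-\beta(\ell-k)}|f_\ell|_k\Bigr).
\end{equation}
We bound $|f_\ell|_k$ in two ways. First, \eqref{eq:compare} and lemma \ref{lem:smooth} give
\[
|f_\ell|_k\le C2^{\ell-k}(\Delta_\ell/m)^{1/2}.
\]
Second, $f_{i+1}=f_i+\A_i(e_i-\hat e_i,\cdot)$ on $V_i$. Iterating this relation and using \eqref{eq:compare} and lemma \ref{lem:smooth} again,
\[
|f_\ell|_k\le|f_k|_k+C\sum_{i=k}^{\ell-1}\|e_i-\hat e_i\|_i\le C\sum_{i=k}^{\ell-1}\Delta_i^{1/2}.
\]
Write $n=\ell-k$ in \eqref{eq:tau} and apply Minkowski's inequality with respect to $\ell$:
\[
\Bigl(\sum_\ell|\tau_\ell|\Bigr)^{1/2}\le C\Bigl(m^{-1/2}+\sum_{n\ge1}2^{-\beta n}\min\{2^nm^{-1/2},n\}\Bigr)\Delta^{1/2}\le Cm^{-\beta/4}\Delta^{1/2}.
\]
The last step uses $\min\{a,n\}\le a^{\beta/2}n$. With $\alpha=\beta/2$, identity \eqref{eq:identity} now gives $\bigl|\Delta-\|e_L\|_L^2\bigr|\le C_*m^{-\alpha}\Delta$. Both eigenvalue bounds follow.
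\end{proof}

\subsection{A single smoothing step}

We now work in the setting of theorem \ref{thm:one}. The substitution $u\mapsto\dif^{1/2}u$ preserves the algorithm and \eqref{eq:slow}, so we may assume $\dif=\bI$. In this subsection, $C$ and $\delta_c$ depend only on $p$ and $d$.

The proof rests on a correction $w$ that removes the jumps of a coarse function. It is defined by an $L^2$-orthogonal projection, which makes the reaction term harmless. Its cost for the red-black smoother has to be bounded with explicit constants.

Each cell of $\mesh_\ell$ has exactly one vertex that belongs to $\mesh_{\ell-1}$. The cells sharing such a vertex form a \emph{patch}. Either color of the checkerboard may be called red.

\begin{lem}[Removal of jumps]\label{lem:jump}
There is an $L^2$-orthogonal projection $\Pi$ on $V_\ell$, acting patch by patch and by the same scalar operator on each component, with the following property. Let $u\in V_{\ell-1}$ and $w=u-\Pi u$, and let $w_b$ be the restriction of $w$ to the black cells. Let $X\ge0$ be the smallest number with $j(w_b,v)^2\le Xj(v,v)$ for all $v\in V_\ell$ supported on red cells. Then
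\[
\|w\|^2\le h_\ell\,j(u,u),\qquad j(u,w)=j(u,u),\qquad j(w,w)+\theta X\le\bigl(2-\tfrac1{160}\bigr)j(u,u).
\]
\end{lem}

\begin{proof}
It suffices to take $G=1$ and $h_\ell=1$. We abbreviate $j(u)=j(u,u)$.

\emph{Polynomial facts.} Let $\nu=1/(p+1)$, let $P_n$ be the Legendre polynomials, and put $\phi(t)=\nu^2\sum_{n=0}^p(2n+1)P_n(1-2t)$. Then
\[
\phi(0)=1,\qquad\phi(1)^2=\int_0^1\phi^2=\nu^2,\qquad\int_0^1\phi\,q=\nu^2q(0)\quad\forall q\in\mathbb P_p .
\]
Let $k_p=P_p(0)^2+P_{p+1}(0)^2$. We have $k_p\le1/4$ for $p\ge1$ and $k_p\le25/256$ for $p\ge5$. Legendre expansion on $(0,2)$, with the Christoffel--Darboux formula at the midpoint, gives for $q\in\mathbb P_p$
\begin{equation}\label{eq:trace}
\nu^2q(1)^2\le\frac{k_p}2\int_0^2q^2,\qquad\nu^2\bigl(q(0)^2+q(2)^2\bigr)\le\frac{1+\nu}2\int_0^2q^2 .
\end{equation}

\emph{Construction.} On each cell $\kappa$, use coordinates in $[0,1]^d$ with origin at its coarse vertex. The faces $x_i=0$ lie in coarse faces and are called \emph{old}. The faces $x_i=1$ are called \emph{new}. For $v\in V_\ell$, define on the old face $x_i=0$ the function $s_i=\frac12(v_\kappa-v_{\kappa'})$ if there is a neighbor $\kappa'$, and $s_i=v_\kappa$ on $\partial\Omega$. Set $Z_iv=\phi(x_i)s_i$ on $\kappa$.

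The operator $Z_i$ acts only in the $i$th variable. In that variable it is the orthogonal projection onto the span of the $L^2$ representers of the jumps at coarse nodes. The $Z_i$ therefore commute, and
\[
\Pi=\prod_i(I-Z_i)
\]
is the orthogonal projection onto the functions without jumps on old faces. Since $u$ has no jumps on new faces, we have $j(u,w)=j(u)$ and
\begin{equation}\label{eq:Z}
\|w\|^2\le\sum_i\|Z_iu\|^2=\frac{\nu^2}2\,j(u).
\end{equation}

\emph{New faces.} With $\Pi_i=\prod_{n\ne i}(I-Z_n)$, write
\[
w=Z_i\Pi_iu+(I-\Pi_i)u .
\]
On a new face normal to direction $i$, let $a^r$ and $a^b$ be the traces of the first term from the red and the black side. The second term is a polynomial in the $i$th variable on each coarse interval, so it has a single trace $a^0$. From $\phi(1)^2=\int\phi^2$ and \eqref{eq:Z},
\begin{equation}\label{eq:new}
\sum_{\rm new}\bigl(\|a^r\|^2+\|a^b\|^2\bigr)\le\frac{\nu^2}2\,j(u),\qquad j(w)=j(u)+\sum_{\rm new}\|a^b-a^r\|^2 .
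\end{equation}
It remains to estimate $X$. For $v$ supported on red cells,
\begin{equation}\label{eq:functional}
-j(w_b,v)=\sum_{F\in\mathbb F_\ell^I}\int_Fw_b\,v,\qquad j(v)=\sum_{F\in\mathbb F_\ell^I}\|v\|_F^2+2\|v\|_{\partial\Omega}^2,
\end{equation}
where each trace is taken from the side of its own color.

\emph{Two dimensions.} Parametrize each old face by $[0,1]$, starting at its coarse vertex. On $\mathbb P_p(0,1)$, define the orthogonal projections
\[
\pi q=q(0)\,\phi,\qquad\rho q=q(1)\,\phi(1-\cdot).
\]
On an old interior face $F$, let $s_F$ be half the difference of the red and the black trace of $u$. On a boundary face, let $s_F$ be the trace of $u$. Then
\[
\tfrac14j(u)=\sum_{\rm old,\,int}\|s_F\|^2+\tfrac12\sum_{\rm bdry}\|s_F\|^2 .
\]
We rewrite the functional in \eqref{eq:functional} as $\sum_{\rm new}\int a^bv+\sum_F\int_Ff_Fv$, where $F$ runs over the old faces of red cells. Three observations determine the $f_F$.
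\begin{enumerate}
\item[(a)] On the new face $x_1=1$ of a red cell, $a^0=\phi(x_2)s_F(1)$, where $F$ is its face $x_2=0$. Hence $\int a^0v=\nu^2s_F(1)v(1,0)=\int_F(\rho s_F)v$. The same holds with the directions exchanged.
\item[(b)] On an old interior face $F$, we have $w_b=-(I-\pi)s_F+(u_b-\bar u)\phi$. Here $u_b$ is the value of $u$ at the coarse vertex in the adjacent black cell. The number $\bar u$ is the mean of the four values of $u$ at an interior vertex, and zero at a boundary vertex. Indeed, for $F=\{x_1=0\}$, the formula $w=Z_1u+Z_2(I-Z_1)u$ shows that $w_b+s_F$ is a multiple of $\phi$, and $\Pi u=\bar u$ at the vertex.
\item[(c)] A multiple of $\phi$ may be moved from one old face of a red cell to the other, because $\int_F\phi\,v=\nu^2v(0,0)$ on both.
\end{enumerate}

An interior patch has four old faces. Let $\bar s$ be the mean of the four numbers $s_F(0)$. The mean of $u_b-\bar u$ over the two black cells equals $-\bar s$, and each red cell touches both black cells. We may therefore take
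\[
f_F=\rho s_F-(\Theta s)_F,\qquad(\Theta s)_F=(I-\pi)s_F+\bar s\,\phi .
\]
Both $\rho$ and $\Theta$ are orthogonal projections on $\mathbb P_p^4$, so their difference has norm at most one. Thus $\sum\|f_F\|^2\le\sum\|s_F\|^2$ on this patch.

A boundary patch with two cells has an interior old face $F_0$ and boundary faces $F_r$, $F_b$ on its red and black cell. Since $u_b=-s_{F_0}(0)+\frac12(s_{F_r}+s_{F_b})(0)$, we may take
\[
f_{F_0}=(\rho-I)s_{F_0},\qquad f_{F_r}=\rho s_{F_r}+\tfrac12\pi(s_{F_r}+s_{F_b}).
\]
Then $\|f_{F_0}\|\le\|s_{F_0}\|$ and $\|f_{F_r}\|^2\le2\|\rho s_{F_r}\|^2+\|\pi s_{F_r}\|^2+\|\pi s_{F_b}\|^2$. On a red corner cell, $f_F=\rho s_F$. Each coarse boundary edge has one red and one black half. If $q$ is the trace of $u$ on it, its total contribution to these bounds is, by \eqref{eq:trace}, at most
\[
2\nu^2q(1)^2+\nu^2\bigl(q(0)^2+q(2)^2\bigr)\le\bigl(\tfrac14+\tfrac34\bigr)\int_0^2q^2 .
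\]
Hence $\sum_{\rm bdry}\|f_F\|^2\le\sum_{\rm bdry}\|s_F\|^2$.

The Cauchy--Schwarz inequality now gives $X\le\frac14j(u)+\sum_{\rm new}\|a^b\|^2$. We use \eqref{eq:new}, the bound $\nu\le\frac12$, and the inequality $(x-y)^2+\frac{21}{10}x^2\le\frac72(x^2+y^2)$ to conclude that
\[
j(w)+\tfrac{21}{10}X\le\bigl(1+\tfrac{21}{40}+\tfrac7{16}\bigr)j(u)=\bigl(2-\tfrac3{80}\bigr)j(u).
\]

\emph{Three dimensions.} Split both sums in \eqref{eq:functional} into old and new faces, counting the boundary as old. By the Cauchy--Schwarz inequality, $X\le X_{\rm old}+\sum_{\rm new}\|w_b\|^2$, where $X_{\rm old}$ is defined like $X$ using only old faces.

On a full cross-section normal to direction $i$, the one-sided traces of $Z_i\Pi_iu$ and $(I-\Pi_i)u$ are orthogonal. Adding the squared traces of $w$ from both sides, and using \eqref{eq:trace}--\eqref{eq:new}, we get
\begin{align*}
\sum_{\rm new}\|w_b\|^2&\le\sum_{\rm new}\bigl(\|a^r\|^2+\|a^b\|^2+2\|a^0\|^2\bigr)\\
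&\le\frac{\nu^2}2j(u)+\frac{k_p}{\nu^2}\sum_i\sum_{n\ne i}\|Z_nu\|^2=\Bigl(\frac{\nu^2}2+k_p\Bigr)j(u).
\end{align*}

We claim that $X_{\rm old}\le\frac13j(u)$. This can be checked on each patch. Let $\pi_iv=\phi(x_i)v|_{x_i=0}$ on each cell. Call direction $i$ \emph{inner} if the patch is two cells wide in that direction, and then put $Y_i=\pi_i-Z_i$. In the other directions $Z_i=\pi_i$. For red $v$, the old parts of the two expressions in \eqref{eq:functional} are $\nu^{-2}(Nw,v)$ and $\nu^{-2}(Bv,v)$, where
\[
N=\sum_{\rm inner}(Y_i-Z_i),\qquad B=\sum_{\rm inner}\pi_i+2\sum_{\rm other}\pi_i .
\]
Let $\chi$ be multiplication by $1$ on red and by $-1$ on black cells. It commutes with $B$, and $N$ vanishes on $\ker B$. The patch thus contributes $\nu^{-2}\|\frac12(I+\chi)B^{-1/2}Nw\|^2$ to $X_{\rm old}$, with the inverse taken on the range of $B$.

All the projections $Y_i$, $Z_i$ commute. Let $E_{yzb}$ be the sum of the joint eigenspaces on which exactly $y$ of the $Y_i$, $z$ of the inner $Z_i$, and $b$ of the other $Z_i$ equal one. On $E_{yzb}$ we have $N=y-z$ and $B=y+z+2b$. The component $u_{yzb}$ contributes $2\nu^{-2}(z+b)\|u_{yzb}\|^2$ to $j(u)$, and $w$ consists of the components with $z+b>0$.

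The operator $\chi$ maps $E_{yzb}$ onto $E_{zyb}$, so different unordered pairs of these spaces do not interact. For $y>z$, $f\in E_{yzb}$ and $f'\in E_{zyb}$, we have $\|\frac12(I+\chi)(f+f')\|^2\le\frac12(\|f\|+\|f'\|)^2$. By the Cauchy--Schwarz inequality, the contribution of the pair to $X_{\rm old}$ is at most its contribution to $j(u)$ times
\[
\frac{(y-z)^2}{4(y+z+2b)}\Bigl(\frac1{z+b}+\frac1{y+b}\Bigr),
\]
where a fraction with zero denominator is omitted. This factor is $\frac14$ for $z=b=0$. For the remaining triples $(y,z,b)=(2,1,0)$, $(1,0,1)$, $(2,0,1)$, $(1,0,2)$, it is $\frac18$, $\frac18$, $\frac13$, $\frac1{24}$. This proves the claim.

With \eqref{eq:new} we arrive at
\[
j(w)+\theta X\le\Bigl(1+\nu^2+\theta\bigl(\tfrac13+\tfrac{\nu^2}2+k_p\bigr)\Bigr)j(u).
\]
The bracket is at most $2-\frac1{160}$ for $p\ge1$ and $\theta=\frac{21}{20}$. It is below $1.97$ for $p\ge5$ and $\theta=\frac{21}{10}$.
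\end{proof}

The terms without the penalty factor will be summed over the levels by estimator reduction, a tool from the theory of adaptive methods \cite{CKNS,BN}. Put
\[
\zeta_\ell(v)^2=h_\ell^2\int_{\mesh_\ell}|\nabla\cdot\nabla v|^2+h_\ell\int_{\mathbb F_\ell^I}|[\partial_nv]|^2 .
\]
Inverse estimates and the scaling of the weights give
\begin{equation}\label{eq:zeta}
\zeta_\ell(v)\le C\|v\|_\ell\quad(v\in V_\ell),\qquad\zeta_\ell(v)^2\le\tfrac12\zeta_{\ell-1}(v)^2\quad(v\in V_{\ell-1}).
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:one}]
Assume $\delta_0\ge2\delta_c$ and $\mu_0\le1$. Fix $\ell>\ell_0$, and write $h=h_\ell$, $u=e_{\ell-1}$, $w=u-\Pi u$ and $J_\ell=\delta h^{-1}j(u,u)$. Lemma \ref{lem:jump} bounds both $h^{-2}\|w\|^2$ and $h^{-1}X$ by $CJ_\ell/\delta$. Since $\|u\|_\ell^2=\|u\|_{\ell-1}^2+\frac12J_\ell$ and $\A_\ell(\hat e_\ell,u)=\|u\|_{\ell-1}^2$,
\begin{equation}\label{eq:distance}
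\|\hat e_\ell-e_{\ell-1}\|_\ell^2=\tfrac12J_\ell-\tau_\ell .
\end{equation}
Expanding $0\le\|\hat e_\ell-u+\frac12w\|_\ell^2$ gives
\begin{equation}\label{eq:expand}
\tau_\ell\le\tfrac12J_\ell+\A_\ell(\hat e_\ell,w)-\A_\ell(u,w)+\tfrac14\A_\ell(w,w).
\end{equation}

\emph{Smoothed residual.} Call red the color treated last in the final pre-smoothing step, and let $c$ be the change of the error in that half sweep. The residual vanishes on black cells before this half sweep and on red cells after it. Hence $\A_\ell(\hat e_\ell,w)=\A_\ell(c,w_b)$, and $\|c\|_\ell^2\le\Delta_\ell/m$ by lemma \ref{lem:smooth}. Since $c$ lives on red cells, the volume terms in $\A_\ell(c,w_b)$ vanish, and
\begin{gather*}
|\A_\ell(c,w_b)|\le\delta h^{-1}\bigl(Xj(c,c)\bigr)^{1/2}+Ch^{-2}\|c\|\|w\|,\\
\|c\|_\ell^2\ge(\delta-\delta_c)h^{-1}j(c,c)+C^{-1}h^{-2}\|c\|^2 .
\end{gather*}
As $\delta^2/(\delta-\delta_c)\le\delta+2\delta_c$, the inequalities of Cauchy--Schwarz and Young yield
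\[
\A_\ell(\hat e_\ell,w)\le\|c\|_\ell\Bigl(\frac\delta hX+\frac C\delta J_\ell\Bigr)^{1/2}\le\frac{\Delta_\ell}{\theta m}+\frac{\theta\delta}{4h}X+\frac C\delta J_\ell .
\]

\emph{Diffusion.} By \eqref{eq:parts}, inverse estimates and $j(u,w)=j(u,u)$,
\[
-a_\ell(u,w)+\tfrac14a_\ell(w,w)\le-J_\ell+\frac\delta{4h}j(w,w)+C\zeta_{\ell-1}(u)\Bigl(\frac{J_\ell}\delta\Bigr)^{1/2}+\frac C\delta J_\ell .
\]

\emph{Reaction.} On a patch, let $\bar\R$ be the value of $\R$ at some point. By \eqref{eq:slow}, $\pm(\R-\bar\R)\le C\mu h\bar\R$ and $\bar\R\le C\R$ there. The functions $\Pi u$ and $w$ are orthogonal on the patch for the weight $\bar\R$. Therefore $|(\R\,\Pi u,w)|\le C\mu h\|u\|_R\|w\|_R$, and
\[
-(\R u,w)+\tfrac14\|w\|_R^2=-\tfrac34\|w\|_R^2-(\R\,\Pi u,w)\le C\mu^2h^2\|u\|_R^2 .
\]

We insert these three estimates in \eqref{eq:expand}. By lemma \ref{lem:jump},
\[
-\tfrac12J_\ell+\frac\delta{4h}\bigl(j(w,w)+\theta X\bigr)\le-\frac{J_\ell}{640}.
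\]
For large $\delta_0$, Young's inequality then gives
\begin{equation}\label{eq:level}
\tau_\ell\le\frac{\Delta_\ell}{\theta m}-\frac{J_\ell}{1280}+\frac C\delta\,\zeta_{\ell-1}(e_{\ell-1})^2+C\mu^2h_\ell^2\|e_{\ell-1}\|_{\ell-1}^2 .
\end{equation}

\emph{Summation.} Let $\Xi=\Delta+\sum_{\ell>\ell_0}(\frac12J_\ell-\tau_\ell)$. Its summands are nonnegative by \eqref{eq:distance}. Identity \eqref{eq:identity}, applied on level $k$, shows that $\|e_k\|_k^2\le\Xi$ for all $k$. By \eqref{eq:zeta}, lemma \ref{lem:smooth} and \eqref{eq:distance},
\[
\zeta_\ell(e_\ell)\le2^{-1/2}\zeta_{\ell-1}(e_{\ell-1})+C\bigl(\Delta_\ell+\tfrac12J_\ell-\tau_\ell\bigr)^{1/2},\qquad\zeta_{\ell_0}(e_{\ell_0})^2\le C\Delta_{\ell_0}.
\]
Hence $\sum_\ell\zeta_\ell(e_\ell)^2\le C\,\Xi$.

Put $\tau=\sum\tau_\ell$ and $J=\sum J_\ell$. If $\tau>0$, then $\Xi\le\Delta+J$, and summing \eqref{eq:level} gives
\[
\tau\le\frac\Delta{\theta m}-\frac J{1280}+C(\delta_0^{-1}+\mu_0^2)(\Delta+J)\le\Bigl(\frac1{\theta m}+\frac1{100}\Bigr)\Delta
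\]
for large $\delta_0$ and small $\mu_0$. The resulting bound is trivial if $\tau\le0$. Now \eqref{eq:identity} proves \eqref{eq:upper}.

The right side of \eqref{eq:upper} is below $27$ if $\theta m\ge21/20$, and below $1.95$ if $\theta m\ge21/10$. The other assertions follow from the bound $\lambda_{\min}\ge1/(1+C_*)$ of theorem \ref{thm:general}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Poisson's equation and constant multigroup systems}

The problems in \cite[\S\S4.1--4.3]{LK} have a constant matrix $\R$ and are posed on square meshes of the unit square. Both theorems apply with $\Lambda=1$ and $\mu=0$. For $\delta\ge\delta_0$, the V-cycle with one red-black sweep thus contracts at a rate independent of $L$, $G$ and $\R$. Theorem \ref{thm:general} is also independent of $G$ for $\R=\sigma(x)\Sig$, whenever $\sigma$ satisfies (ii).

\subsection{Space dependent reaction matrix}

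\begin{lem}\label{lem:graph}
The matrices $b_{gg'}b_{gg'}^\intercal$ in \eqref{eq:conservative} satisfy \textup{(iii)} with $\Lambda=G^{5/2}$.
\end{lem}

\begin{proof}
Let $r=\sum_{g<g'}t_{gg'}b_{gg'}b_{gg'}^\intercal\xi$ and extend $t$ symmetrically, so that $r_i=\sum_{n\ne i}t_{in}(\xi_i-\xi_n)$. Suppose $\xi_g>\xi_{g'}$, and let $U=\{i:\xi_i\ge\xi_g\}$. The terms inside $U$ cancel and the others are nonnegative, so
\[
t_{gg'}(\xi_g-\xi_{g'})\le\sum_{i\in U,\,n\notin U}t_{in}(\xi_i-\xi_n)=\sum_{i\in U}r_i\le\sqrt G\,|r| .
\]
Now use $|b_{gg'}|=\sqrt2$ and sum over the at most $G^2/2$ pairs.
\end{proof}

For conservative systems, only (ii) has to be checked. By equivalence of norms on the reference cell, it holds for nonnegative polynomials, with a constant depending on the degree and on $\mesh_0$. It therefore holds for any rate that, on each cell of a fixed mesh $\mesh_k$, lies between $q$ and $Kq$ for a nonnegative polynomial $q$ of bounded degree. The constant then depends also on $K$ and $k$. The polynomial may change arbitrarily from cell to cell, and it may be zero.

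This covers \cite[\S4.4]{LK}, where the rates are powers of $1/\varepsilon$ times the restriction of $\sin^2(2\pi x_1)\sin^2(2\pi x_2)$ to a quadrant. Indeed, $\sin^2(2\pi t)$ is comparable to $t^2(t-\frac12)^2(t-1)^2$ on $[0,1]$. Theorem \ref{thm:general} applies to this problem uniformly in $\varepsilon$.

\subsection{Many groups and a material interface}

The last example shows that the threshold in theorem \ref{thm:general} must depend on $\Lambda$, and that \eqref{eq:slow} cannot simply be dropped from theorem \ref{thm:one}.

\begin{prop}\label{prop:counter}
Let $\Omega=(0,1)^2$, $\mesh_0=\{\Omega\}$ and $\dif=\bI$. Fix $p$, $\delta\ge\delta_c$, $m$ and either smoother. For every $M>0$ there are levels $\ell_0<L$, a number of groups $G$, and a conservative system such that $\lambda_{\max}>M$ for all sufficiently small $\varepsilon$. The rates can be chosen constant on each half of $\Omega$, or alternatively smooth.
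\end{prop}

\begin{proof}
Let $\Omega_-$ and $\Omega_+$ be the open left and right halves. Take $\sigma_{g,g+1}$ positive exactly on $\Omega_-$ for odd $g$, and exactly on $\Omega_+$ for even $g$. All other rates vanish. The kernel of $\R$ on $\Omega_\pm$ is a fixed space $\mathcal N_\pm$, and $\mathcal N_+\cap\mathcal N_-$ consists of the vectors with equal entries.

The vector $(g-\frac{G+1}2)_g$ is orthogonal to this intersection, has length of order $G^{3/2}$, and lies within distance $\sqrt G$ of both spaces. So the smallest positive principal angle $\vartheta$ between $\mathcal N_+$ and $\mathcal N_-$ tends to zero as $G\to\infty$. Choose corresponding unit vectors $\xi_\pm\in\mathcal N_\pm$. The projection of $\xi_\mp$ onto $\mathcal N_\pm$ is then $\xi_\pm\cos\vartheta$.

Fix $n\ge1$. For large $G$, choose $\ell_0$ with $\vartheta^2/2<h_{\ell_0}\le\vartheta^2$, and let $L=\ell_0+n$. Let $\psi$ be the bilinear interpolant of $\sin\pi x_1\sin\pi x_2$ on $\mesh_{\ell_0}$, and put $u=\psi\xi_\pm$ on $\Omega_\pm$. The constants below do not depend on $G$ or $\varepsilon$. We have $\R u=0$, and for $\ell_0\le\ell\le L$ the energy $\|u\|_\ell^2$ is comparable to $1+\vartheta^2/h_\ell$, hence to $2^{\ell-\ell_0}$.

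If $v\in V_\ell$ and $\|v\|_R=0$, then $v_\pm=1_{\Omega_\pm}v$ takes values in $\mathcal N_\pm$, and
\[
a_\ell(u,v_\pm)=a_\ell(\psi\xi_\pm,v_\pm)-(1-\cos\vartheta)\,a_\ell(1_{\Omega_\mp}\psi\xi_\pm,v_\pm).
\]
The function $\psi$ is harmonic on each cell, and $[\partial_n\psi]=O(h_{\ell_0})$ on interior faces. By \eqref{eq:parts}, the first term is at most $Ch_{\ell_0}\|v\|_{\D_\ell}$ in modulus. The second is at most $C\vartheta^2h_\ell^{-1/2}\|v\|_{\D_\ell}$. As $\varepsilon\to0$, the $\D_\ell'$ norm of a fixed functional tends to its dual norm on the subspace $\{\|v\|_R=0\}$. So $\|\A_\ell(u,\cdot)\|_{\D_\ell'}\le C(n)\vartheta$ for small $\varepsilon$.

One smoothing step changes $u$ by a function $-c$ with $\|c\|_{\D_\ell}\le2\|\A_\ell(u,\cdot)\|_{\D_\ell'}$. In the additive case this holds because $\omega<2$. In the multiplicative case it follows from $\|c\|_{\D_\ell}^2=2\A_\ell(u,c)-\|c\|_\ell^2$. The steps do not increase the energy norm, and the embeddings between consecutive levels are bounded. Hence $\tilde u=\Sm_L^*\cdots\Sm_{\ell_0+1}^*u$ satisfies $\|\tilde u-u\|_L\le C(n,m)\vartheta$.

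Finally, take $e_L=\tilde u$ in \eqref{eq:identity}. Then $\|\tilde u\|_L^2=\A_{\ell_0}(e_{\ell_0},u)\le\Delta^{1/2}\|u\|_{\ell_0}$. For large $G$, it follows that
\[
\lambda_{\max}\ge\frac\Delta{\|\tilde u\|_L^2}\ge\frac{\|\tilde u\|_L^2}{\|u\|_{\ell_0}^2}\ge C^{-1}2^n ,
\]
with $C$ independent of $n$. Choose first $n$, then $G$, then $\varepsilon$.
\end{proof}

\section{Conclusions}

With enough smoothing steps, the symmetric V-cycle with cell-wise Schwarz smoothers is robust for all reaction matrices satisfying assumption \ref{ass:reaction}, on convex and nonconvex domains. On square meshes of a rectangle, with constant coefficients and a large enough penalty, one red-black sweep is sufficient.

Some cases remain outside these results. The exponent $\alpha$ is not explicit and is smaller than the exponent one in \cite{LK}, and we have assumed conforming meshes. We have not computed $\delta_0$, so theorem \ref{thm:one} is not claimed for the penalty used in the experiments of \cite{LK}. Contraction with one step is not proved for the additive smoother, nor for $p\le4$ in three dimensions.

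\end{document}
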